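# Vehicle Sequencing at Signal-Free Intersections: Optimal Delay Tails for Mutually Conflicting Traffic Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching the right of way at a signal-free intersection wastes time, while refusing to switch makes some vehicles wait very long. We determine the smallest achievable probability of a delay above $t$, up to a factor $t^{o(1)}$ as $t\to\infty$. The setting is any number of mutually conflicting classes, with Poisson arrivals, bounded crossing times, positive sequence-dependent switchover times and a fixed demand below capacity. If the policy may be tuned to $t$, the optimum is $t^{\alpha_0+o(1)}e^{-\gamma t}$, where $\gamma$ is the decay rate of the first-in-first-out queue without switchovers. This remains the optimum when all future arrivals are known. If one online policy must serve all $t$, the infimum of the achievable exponents is a number $\alpha_1\ge\alpha_0$. Both exponents are given by a deterministic shortest-path problem in a cone. For two classes, we obtain them in closed form and attain them with a feedback rule that does not use the arrival rates.

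## 1 Introduction

At a signal-free intersection, a road-side unit decides the order in which connected vehicles cross. The order matters because a vehicle needs a longer headway behind a conflicting vehicle than behind one of its own class. Cheng, Tang, Yang and Jin [1] analyzed this effect for two classes. They derived stability criteria and mean-delay bounds for the first-in-first-out (FIFO), min-switchover (MS) and longer-queue-first policies. They also noted a trade-off between efficiency and fairness: MS has the largest capacity but can hold individual vehicles for a long time. Timmerman and Boon [2] observed the same tension in simulations.

The tail of the delay distribution captures both sides of this trade-off, since a vehicle can be late because capacity was wasted or because it was passed over. This raises two questions:

1. Given a tolerance $t$, how small can the fraction of vehicles delayed by more than $t$ be? (Known tolerance)
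2. How small can one policy make this fraction for all large $t$ at once? (Unknown tolerance)

In this paper, we answer both questions asymptotically in $t$, for mutually conflicting Poisson classes with bounded crossing times. The optimization is over all sequencing policies.

Earlier work falls into three groups.

- Without switchovers, FIFO has the optimal decay rate in a light-tailed single-server queue [3, 4]. Yu and Scully [5] found the optimal constant in front of the exponential.
- With switchovers, the intersection is a polling system [2, 6]. The optimality results that we know concern throughput or mean costs, e.g. [7, 8]. Duffield [9] computed exponents for tails of the form $x^\beta e^{-\eta x}$ under particular polling disciplines. This is the closest precedent for our power-law factor.
- Online algorithms with setup times have been studied for the worst-case maximum flow time, through competitive ratios [10, 11]. A constant factor in the delay is too coarse to preserve a decay rate.

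To our knowledge, this literature leaves the following question open:

*How much must switchovers add to the delay tail under the best sequencing policy?*

Our analysis starts from the classical fact that a backlog of order $t$ arises from a long surge of demand [12]. During the surge, platoons can grow at most geometrically, apart from one degenerate case. Such growth is familiar from overloaded polling models [13]. As the last vehicles of the surge approach their deadlines, platoons must shrink geometrically again. Each stage costs switchover time proportional to $\log t$, which multiplies the tail by a power of $t$. A policy that does not know $t$ must also be ready for the surge to end at any moment, and this can force it to switch more often.

The contributions are:

1. Lower bounds on the delay tail for all policies, with a stronger bound for online policies that are not tuned to $t$.
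2. Matching upper bounds for any number of mutually conflicting classes.
3. For two classes, closed-form exponents and a simple policy that attains them at every demand below capacity.

Section 2 formulates the problem. Section 3 states and proves the main result. Section 4 discusses implementation, and Section 5 concludes.

## 2 Modeling and Formulation

### 2.1 Intersection model

There are $K\ge2$ classes, any two of which conflict. They arrive at an initially empty intersection as independent Poisson processes of rates $\lambda_k>0$. Vehicle $i$ has class $k_i$ and arrival time $a_i$, the time at which it would reach the crossing zone unhindered. The crossing times $R_i$ are bounded, independent of each other and of the arrival times, identically distributed within each class, and known on arrival.

We use the set-time formulation of [1, Section 4]. A schedule gives each vehicle a start time $\sigma_i\ge a_i$ and preserves the order within each class. If $j$ directly follows $i$, then
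$$\sigma_j\ \ge\ \sigma_i+R_i+\theta_{k_ik_j}\ =\ \sigma_i+S_i+s_{k_ik_j}.\tag{1}$$
Here $[\theta_{kl}]$ is the headway matrix, $S_i=R_i+\theta_{k_ik_i}$ is the *size* of vehicle $i$, and $s_{kl}=\theta_{kl}-\theta_{kk}$ is the *switchover time*. As in [1], $s_{kl}>0$ for $k\ne l$. We assume $0<S_{\min}\le S_i\le S_{\max}$ and write $s_{\max}=\max s_{kl}$.

Vehicle $i$ is *in service* during $[\sigma_i,\sigma_i+S_i)$, and its *delay* is $D_i=\sigma_i-a_i$.

### 2.2 Sequencing policies

An **offline** policy may use all arrivals, past and future. Under an **online** policy, the schedule up to time $\tau$ depends only on the arrivals up to $\tau+\tau_0$, where $\tau_0\ge0$ is a fixed look-ahead. Both kinds may idle and randomize. The policies that we construct use no look-ahead.

For $K=2$, we define the **patience policy** with floor $b\ge1$. Let $X(\tau)$ be the total unfinished size of the vehicles present, and put
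$$g(x)=\big(\log(e+x)\big)^{3/4}.$$
Each vehicle receives the *stamp* $x_i=X(a_i)$, which includes its own size.

Suppose a class-$k$ vehicle completes service at time $\tau$ while others are waiting. Let $B$ be the largest stamp among the waiting vehicles. The *projected delay* of a waiting vehicle $j$ is $\tau-a_j$ plus the total size of the waiting vehicles older than $j$. The policy switches to the other class in two cases:

- **(S1)** No class-$k$ vehicle is waiting.
- **(S2)** The current platoon has total size at least $g(B)$, and some waiting vehicle older than the first waiting class-$k$ vehicle has projected delay above $\max\{b,\,B-g(B)^2\}$.

Otherwise it continues with class $k$. A vehicle that finds the system empty is chosen at once. Every chosen vehicle starts as early as (1) allows. A new *platoon* begins after each switch and after each empty period.

The idea of letting the tolerance for overtaking grow with congestion also appears in [11].

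### 2.3 Performance metrics

We write $|\cdot|$ for the 1-norm of a vector. The *delay tail* of a policy $\pi$ is
$$\bar F_\pi(t)=\limsup_{H\to\infty}\frac{\mathrm E\,\#\{i:a_i\le H,\ D_i>t\}}{|\lambda|H}.$$

Let $S^{(k)}$ be a generic class-$k$ size. We assume that demand is below capacity:
$$\rho=\sum_k\lambda_k\mathrm E S^{(k)}<1.$$
The convex function $\psi(z)=\sum_k\lambda_k(\mathrm Ee^{zS^{(k)}}-1)-z$ then has a unique positive root $\gamma$. This is the decay rate of FIFO in the absence of switchovers. Define
$$r_k=\lambda_k\mathrm E\big[S^{(k)}e^{\gamma S^{(k)}}\big],\qquad \mu=|r|-1=\psi'(\gamma)>0.$$
During the most likely surge, class $k$ has load $r_k$ and the backlog grows at rate $\mu$.

## 3 Analytical performance guarantees

To state the main result, we need a deterministic path problem. A *staircase* in $\mathbb R^K_{\ge0}$ is a finite sequence of *moves*, each raising one coordinate by a nonnegative amount. If the coordinates raised are $k_1,\dots,k_n$, its *cost* is $\sum_j s_{k_jk_{j+1}}$.

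For $0\le c<1/|r|$, the open convex cone
$$\mathcal C(c)=\{u\in\mathbb R_{>0}^K:\ c\,r\cdot u<u_k<r\cdot u\ \text{ for all }k\}$$
contains $\mathbf 1=(1,\dots,1)$. Let $f_c(x)$ be the least cost of a staircase from $\mathbf 1$ to $x\mathbf 1$ inside $\mathcal C(c)$. By scaling and concatenation, $f_c+s_{\max}$ is subadditive in $\log x$. It is also locally bounded. Fekete's lemma therefore gives
$$\kappa(c):=\lim_{x\to\infty}\frac{f_c(x)}{\log x}=\inf_{x>1}\frac{f_c(x)+s_{\max}}{\log x}.\tag{2}$$
Put $c_1=\max\{1-\mu,0\}$, $\kappa_0=\kappa(0)$ and $\kappa_1=\kappa(c_1)\ge\kappa_0$. Define
$$\alpha_0=2\gamma\kappa_0,\qquad \alpha_1=\gamma(\kappa_0+\kappa_1).$$

**Theorem 1.** *Consider the model of Section 2 with fixed parameters and $\rho<1$. Asymptotic notation refers to $t\to\infty$.*

*(i) Whether the infimum is over online or offline policies,*
$$\inf_\pi\bar F_\pi(t)=t^{\alpha_0+o(1)}e^{-\gamma t}.$$
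*Furthermore, $\alpha_0=0$ if and only if $\max_kr_k\ge1$.*

*(ii) Every online policy with $\bar F_\pi(t)\le e^{-\gamma t+o(t)}$ satisfies*
$$\bar F_\pi(t)\ge t^{\alpha_1-o(1)}e^{-\gamma t}.$$
*For every $\epsilon>0$, some online policy satisfies $\bar F_\pi(t)=O(t^{\alpha_1+\epsilon}e^{-\gamma t})$. Furthermore, $\alpha_1=0$ if and only if $\max_kr_k\ge1$ and $\mu\ge1$.*

*(iii) Let $K=2$ and $q_k=q_k(c)=\max\{cr_k,\,1-r_{3-k}\}$. Then*
$$\kappa(c)=\frac{s_{12}+s_{21}}{\log\xi(c)},\qquad \xi(c)=\frac{(1-q_1)(1-q_2)}{q_1q_2},\tag{3}$$
*with $\kappa(c)=0$ if $q_1q_2=0$. For every $\epsilon>0$ there is $C$ such that, for all $b\ge1$ and $t\ge2b$, the patience policy with floor $b$ satisfies*
$$\bar F(t)\le C\,t^{\alpha_0+\epsilon}\,(t/b)^{\alpha_1-\alpha_0}\,e^{-\gamma t}.\tag{4}$$
*Thus $b=t/2$ attains the exponent $\alpha_0$, and $b=1$ attains $\alpha_1$.*

Switchovers therefore leave the optimal decay rate unchanged. Whenever $\alpha_1>0$, however, no online policy stays within a constant factor of the switchover-free tail. For $K=2$, (3) shows that $\alpha_1>\alpha_0$ exactly when $\mu<1$.

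The cones have a direct meaning. Suppose that, during a surge, class $k$ has been served up to arrival time $u_k$. The clock then reads about $r\cdot u$. The inequality $u_k<r\cdot u$ says that vehicles are served after they arrive. The inequality $u_k>(1-\mu)\,r\cdot u$ says that nobody has waited longer than the current backlog.

Section 3.1 gives an example, and Section 3.2 proves the theorem.

### 3.1 Numerical example

Take the headways of [1], namely $\theta_{11}=\theta_{22}=0.5$ sec and $\theta_{12}=\theta_{21}=1$ sec. Let the crossing time be a constant $0.5$ sec, and let $\lambda_1=\lambda_2$. Then $\rho(e^\gamma-1)=\gamma$ and $\mu=\rho+\gamma-1$. For $\mu<1$, (3) gives
$$\alpha_0=\frac{\gamma}{2\operatorname{artanh}\mu},\qquad \alpha_1=\frac{\alpha_0}{2}+\frac{\gamma}{4\operatorname{artanh}(\mu^2)}.$$
Both exponents vanish for $\mu\ge1$, that is, for $\rho$ below about $0.406$. In this example, FIFO is an M/G/1 queue with equally likely service times of 1 and 1.5 sec.

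| $\rho$ | FIFO decay rate | Optimal rate $\gamma$ | $\alpha_0$ | $\alpha_1$ |
|---|---|---|---|---|
| 0.3 | 1.30 | 2.06 | 0 | 0 |
| 0.5 | 0.67 | 1.26 | 0.64 | 0.80 |
| 0.7 | 0.20 | 0.68 | 0.86 | 1.62 |
| 0.9 | unstable | 0.21 | 0.96 | 4.99 |

As $\rho\uparrow1$, we have $\alpha_0\to1$ and $\alpha_1\to\infty$. Knowing the tolerance is thus most valuable near capacity.

### 3.2 Proof of Theorem 1

Constants $C$ may change from line to line. They may depend on the model and on auxiliary parameters, but never on $t$ or $b$.

#### 3.2.1 Staircases

We first show that slightly enlarging a cone barely reduces the cost. Let
$$\mathcal C_\delta(c)=\{u\ge0,\ u\ne0:\ (c-\delta)\,r\cdot u\le u_k\le(1+\delta)\,r\cdot u\ \text{ for all }k\}.$$

**Lemma 1.** *For every $\epsilon>0$ there are $\delta>0$ and $C$ such that every staircase from $u$ to $u'$ in $\mathcal C_\delta(c)$ costs at least*
$$(\kappa(c)-\epsilon)\log\frac{r\cdot u'}{r\cdot u}-C.$$

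*Proof.* If $w$ ranges over a compact subset of $\mathcal C(c)$, staircases of bounded cost in $\mathcal C(c)$ lead from $(\min_k w_k)\mathbf 1$ to $w$ and from $w$ to $(\max_k w_k)\mathbf 1$. Indeed, by convexity one can follow the straight segments with short moves.

Suppose $c>0$. For $0<z<1$, the map $\Phi(u)=(u_k^z)_k$ preserves staircases and their costs. We claim that it sends $\mathcal C_0(c)$ into $\mathcal C(c)$. This is clear on the diagonal. Off the diagonal, normalizing $\max u_k=1$ gives $r\cdot\Phi(u)>r\cdot u\ge1$. Normalizing $\min u_k=1$ gives $c\,r\cdot\Phi(u)<c\,r\cdot u\le1$. This proves the claim.

For small $\delta$, the set $\Phi(\mathcal C_\delta(c))$ thus lies, up to scaling, in a compact subset of $\mathcal C(c)$. Join both ends of the image staircase to the diagonal. By (2), the original cost is at least $z\kappa(c)\log(r\cdot u'/r\cdot u)-C$. Now take $z$ close to 1.

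Suppose $c=0$. Cut the staircase into pieces along which $r\cdot u$ grows by a factor $\Lambda$, and discard the remainder. Rescale a piece so that $r\cdot u$ runs from 1 to $\Lambda$, and translate it by $\mathbf 1$. If $\delta\Lambda\le\mu/2$, the result lies in $\mathcal C(0)$, and its starting point lies in a compact subset independent of $\Lambda$. Its endpoint can be joined to the diagonal within $\mathcal C(0)$ by raising each coordinate to the largest one. Hence the piece costs at least $\kappa_0\log\Lambda-C'$, with $C'$ independent of $\Lambda$. Now take $\Lambda$ large. ∎

**Lemma 2.** *(a) $\kappa(c)=0$ if and only if $c=0$ and $\max_kr_k\ge1$. (b) $\kappa_0$ is unchanged when $[s_{kl}]$ is transposed. (c) Formula (3) holds for $K=2$.*

*Proof.* (a) Consider a run of moves in coordinate $k$ inside $\mathcal C(c)$. If $r_k<1$, it multiplies $r\cdot u$ by at most $1/(1-r_k)$. If $c>0$, it multiplies $r\cdot u$ by at most $1/(cr_l)$ for any $l\ne k$. Thus $\kappa(c)>0$ if all $r_k<1$ or if $c>0$. If $c=0$ and $r_k\ge1$, raise coordinate $k$ to $x$ and then raise the others. This has bounded cost.

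(b) By (a), we may assume that all $r_k<1$. Let $Q=\operatorname{diag}(r)-rr^T$. The longest move in coordinate $k$ within $\mathcal C_0(0)$ is the linear map
$$M_k=I-e_ke_k^TQ/Q_{kk}.$$
Its entries are nonnegative, so longest moves dominate every staircase in this cone with the same start and coordinate sequence.

We have $QM_k=M_k^TQ$ and $Q\mathbf 1=-\mu r$. Hence $r\cdot M_{k_n}\cdots M_{k_1}\mathbf 1$ is unchanged when the sequence is reversed. If a sequence leads from $\mathbf 1$ to $x\mathbf 1$, its reversal with longest moves therefore reaches $r\cdot u\ge x|r|$. Lemma 1 for the transposed matrix gives one inequality, and symmetry gives the other.

(c) The case $q_1q_2=0$ follows from (a). Otherwise put $y_k=r_ku_k$. The cone becomes $\{y_1>q_1|y|,\ y_2>q_2|y|\}$. A move in coordinate 1 up to the boundary sets $y_1=y_2(1-q_2)/q_2$, and symmetrically for coordinate 2. Two such moves multiply $y$ by $\xi(c)$ at cost $s_{12}+s_{21}$. Shorter moves gain less, and zigzags between interior rays come arbitrarily close. ∎

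Part (a) proves the criteria for $\alpha_0=0$ and $\alpha_1=0$. Since moves beyond the boundary gain more, the calculation in (c) also gives the following.

**Zigzag bound.** Let $K=2$, and let $\delta'$ be small enough given $\epsilon$. Suppose $y_k\le(q_k(c)+\delta')|y|$ whenever a staircase turns into coordinate $k$ with $z_0\le|y|\le z_1$. Then these turns cost at most $(\kappa(c)+\epsilon/2)\log(z_1/z_0)+C$.

#### 3.2.2 Change of measure

Let $A_k(x,y]$ be the total size of class-$k$ arrivals in $(x,y]$. Put $A=\sum_kA_k$ and $Z(x,y)=A(x,y]-(y-x)$.

Under the tilted law $\tilde{\mathrm P}$, the intensity of arrivals of size $S$ after time 0 is multiplied by $e^{\gamma S}$. Then $A_k$ has mean rate $r_k$. For a stopping time $T$ and an event $G\subset\{T<\infty\}$ determined by time $T$, the likelihood-ratio identity [12, Chapter XIII] states that
$$\mathrm P(G)=\tilde{\mathrm E}\big[e^{-\gamma Z(0,T)};G\big].\tag{5}$$
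In particular, $\mathrm P(\sup_uZ(0,u)\ge x)\le e^{-\gamma x}$. Doob's inequality for exponential martingales gives, for each $\delta>0$, a constant $c_\delta>0$ such that
$$\tilde{\mathrm P}\Big(\max_k\sup_{u\le n}\big|A_k(0,u]-r_ku\big|>\delta n\Big)\le2Ke^{-c_\delta n}.\tag{6}$$

For $0<\epsilon<1$ and $b\ge1$, define
$$h(n)=(2\kappa_0+3\epsilon)\log n+(\kappa_1-\kappa_0)\log^+(n/b).$$
The next lemma converts a pathwise bound on lost time into a tail bound.

**Lemma 3.** *Let $Q_n,\Xi_n\ge0$ be functions of the arrivals in $(0,n]$, and let $\|\cdot\|$ be the norm of $L^{1/\epsilon}(\tilde{\mathrm P})$. For $x\ge2$,*
$$\sum_{n\ge1}\mathrm E\big[Q_n;\ Z(0,n)+h(n)+\Xi_n>x\big]\le Cx^\epsilon e^{\gamma h(x)-\gamma x}\sup_n\big\|Q_ne^{2\gamma\Xi_n}\big\|.$$

*Proof.* Write $Z_n=Z(0,n)$ and $x'=x-h(x)$. There is $\beta$, independent of $b$, with $h(n)\le h(x)+\beta\log^+(n/x)$. On the event in question, $x'-Z_n<\Xi_n+\beta\log^+(n/x)$, and so
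$$e^{-\gamma Z_n}\le e^{-\gamma x'}\max\{1,n/x\}^{2\gamma\beta}\,e^{2\gamma\Xi_n}\,e^{-\gamma|Z_n-x'|}.$$
Put $p_n=\tilde{\mathrm E}e^{-\gamma|Z_n-x'|}$. By (5) and Hölder's inequality, it suffices to show that
$$\sum_n\max\{1,n/x\}^{2\gamma\beta}\,p_n^{1-\epsilon}\le Cx^\epsilon.$$

A random walk with positive drift has a uniformly bounded expected number of visits to any unit interval. Hence $\sum_np_n\le C$. By concavity, the terms with $n\le C'x$ contribute at most $Cx^\epsilon$. Also $p_n\le e^{\gamma x/2+n\psi(\gamma/2)}$ with $\psi(\gamma/2)<0$. For large $C'$, the remaining terms therefore have a bounded sum. ∎

#### 3.2.3 Lower bounds

For part (i), take any offline policy and put $c=0$. For part (ii), take an online policy with $\bar F_\pi(t)\le e^{-\gamma t+o(t)}$ and put $c=c_1$. Fix a real number $\kappa'<\kappa(c)+\kappa_0$ and set
$$x=t-\kappa'\log t.$$
We show that $\bar F_\pi(t)\ge e^{-\gamma x}/C$ for large $t$, uniformly in $\pi$ in case (i).

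Choose $\epsilon$ small, then $\delta$ small, and a large integer $m$. We consider surges that begin at the *origins* $m,2m,\dots$. For each origin, we measure time from it and tilt only the arrivals after it. "On average" means averaged over the first $J$ origins, as $J\to\infty$.

**Step 1: waiting times during a surge (only for $c>0$).** Let $E_j$ be the event that, at some time in $[j-1,j]$, a vehicle that arrived after 0 has been waiting for more than $(\mu+\delta)j$. One vehicle witnesses $E_j$ for at most $j/m+1$ origins. Hence, on average,
$$\mathrm P(E_j)\le(j+m)\,|\lambda|\,\bar F_\pi\big((\mu+\delta)j\big).$$
Since the policy is online, $E_j$ is determined by time $j+\tau_0$. By (5),
$$\tilde{\mathrm P}(E_j)\le\tilde{\mathrm P}\big(Z(0,j+\tau_0)>(\mu+\delta/2)j\big)+e^{\gamma(\mu+\delta/2)j}\,\mathrm P(E_j).$$
On average, both terms are exponentially small in $j$.

**Step 2: a typical surge.** Let $T$ be the first time at which $Z(0,T)\ge x$. Let $G$ be the event that all of the following hold:

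- $t/(2\mu)\le T\le2t/\mu$, and $Z(0,u)\ge0$ for $m\le u\le T$.
- Every interval in $(0,T]$ of length $w$ receives class-$k$ work within $\delta\max\{w,t^\epsilon\}$ of $r_kw$, for each $k$.
- If $c>0$, no $E_j$ with integer $j\in[t^\epsilon,\,t/(4\mu)+1]$ occurs.

For large $m$ and $t$, this event is determined by time $T$, and $\tilde{\mathrm P}(G)\ge1/2$ on average. This follows from the law of large numbers, (6) with a union bound over integer endpoints, and Step 1. By (5), on average,
$$\mathrm P(G)\ge\tfrac12e^{-\gamma(x+S_{\max})}.\tag{7}$$

**Step 3: on $G$, some vehicle arriving in $(0,T]$ has delay above $t$.** Suppose not. Then all these vehicles finish service by $T'=T+t+S_{\max}$. Let $y_k(\tau)$ be the service that those of class $k$ have received by time $\tau$. The lost time $L(\tau)=\tau-|y(\tau)|$ is nondecreasing, and
$$L(T')=t+S_{\max}-Z(0,T)\le\kappa'\log t+S_{\max}.\tag{8}$$

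For $t^\epsilon\le\tau\le t/(4\mu)$, put $u_k=y_k(\tau)/r_k$. Then $r\cdot u=\tau-O(\log t)$ and $y_k\le(r_k+\delta)\tau$. If $c>0$, every vehicle that arrived in $(0,\tau-(\mu+\delta)(\tau+1))$ has started, so $u_k\ge(c-O(\delta))\tau$. Thus $u$ traces a staircase in $\mathcal C_{O(\delta)}(c)$. Services of vehicles from outside $(0,T]$ count as moves of length zero.

For $t^\epsilon\le w\le\min\{t,T\}$, put $v_k=\big(y_k(T')-y_k(T'-w)\big)/r_k$. Then $r\cdot v=w-O(\log t)$. Vehicles that arrived in $(0,T-w]$ have finished by $T'-w$, so
$$r_kv_k\le A_k(T-w,T]\le(r_k+\delta)w.$$
As $w$ grows, $v$ traces a staircase in $\mathcal C_{O(\delta)}(0)$, with transposed costs.

The two staircases occupy disjoint time intervals, and their switchovers are part of $L(T')$. Lemmas 1 and 2(b) give
$$L(T')\ge(\kappa(c)+\kappa_0-2\epsilon)(1-\epsilon)\log t-C.$$
For small $\epsilon$ and large $t$, this contradicts (8).

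**Step 4: counting distinct vehicles.** Write $G_o$ for the event $G$ at origin $o$, and let $o<o'\le o+2t/\mu$. On $G_o$, either $Z(o,o')\ge0$ or $Z(o,\cdot)$ reaches $x$ before $o'$. Both events are independent of the arrivals after $o'$. Hence
$$\mathrm P(G_o\cap G_{o'})\le\big(e^{(o'-o)\psi(\gamma/2)}+e^{-\gamma x}\big)e^{-\gamma x}.$$
For large $m$ and $t$, the sum over these $o'$ is at most half the right side of (7).

Consider the origins $o$ for which $G_o$ occurs and no such $G_{o'}$ does. Their surges are disjoint, so Step 3 yields distinct late vehicles. Therefore
$$\bar F_\pi(t)\ge\frac{e^{-\gamma(x+S_{\max})}}{4m|\lambda|}=\frac{t^{\gamma\kappa'}e^{-\gamma t}}{C}.$$
Letting $\kappa'\uparrow\kappa(c)+\kappa_0$ proves both lower bounds.

#### 3.2.4 Upper bounds for any number of classes

The policy below follows a nearly optimal staircase for as long as the arrivals resemble a surge. It then clears the surge along reversed staircases.

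**Plans.** Fix $\epsilon\in(0,1)$. For large $\Lambda$, choose three staircases from $\mathbf 1$ to $\Lambda\mathbf 1$:

- $\Gamma_0$ in $\mathcal C(0)$, with cost at most $(\kappa_0+\epsilon)\log\Lambda-s_{\max}$;
- $\Gamma_1$ in $\mathcal C(c_1)$, with cost at most $(\kappa_1+\epsilon)\log\Lambda-s_{\max}$;
- $\Gamma^-$ like $\Gamma_0$, but for the transposed costs.

Since the cones are open, we may assume that all moves have positive length. By compactness, there is $\zeta\in(0,1/4)$ such that
$$\max_ku_k\le(1-2\zeta)\,r\cdot u\quad\text{on all three staircases},\tag{9}$$
$$r\cdot u-\min_ku_k\le(1-2\zeta)\mu\,r\cdot u\quad\text{on }\Gamma_1.\tag{10}$$

Next choose $\delta$ small, and then a large integer $m$. Multiples of $m$ are called *grid times*.

The *backward plan* goes from 0 to $m\mathbf 1$ in $K$ moves and then follows $m\Lambda^j\Gamma^-$ for $j=0,1,\dots$. The *forward plan* begins in the same way. It then follows $m\Lambda^j\Gamma_0$ while $m\Lambda^j<b$, and $m\Lambda^j\Gamma_1$ afterwards.

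**The policy.** The *forward run* from a grid time $o$ is $(o,o+n]$, where $n$ is the least positive multiple of $m$ with
$$\max_k\sup_{u\le n}\big|A_k(o,o+u]-r_ku\big|>\delta n.$$
The *backward run* from a grid time $T$ is defined in the same way, using $A_k(T-u,T]$.

Cut time into successive forward runs, called *rounds*. They are finite $\mathrm P$-almost surely, since $\rho<|r|-K\delta$. Serve the rounds in order. Within a round, measure time from its start and write its length as $\ell+m$. Its vehicles are sequenced in three phases.

1. Follow the forward plan, serving a class-$k$ vehicle when coordinate $k$ reaches its arrival time. For a point $U$ of the plan, put $\nu(U)=\max\{m,(1-\zeta)\,r\cdot U\}$, so that $\max_kU_k\le\nu(U)$. Stop at the last point $U^*$ with $\nu(U^*)=\ell$.
2. Let $\omega\le\ell$ be $\max_kU^*_k$ rounded up to the grid. Cut $(0,\omega]$ into $\lceil1/\delta\rceil$ equal windows. Serve their remaining vehicles window by window, and class by class within a window.
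3. Cut $(\omega,\ell+m]$ from the right into successive backward runs, truncating the leftmost one at $\omega$. Serve these *blocks* from left to right. For a block $(T-n,T]$, cap every coordinate of the backward plan at $n$. Place vehicle $i$ where coordinate $k_i$ reaches $T-a_i$, and serve the vehicles in the reverse order of the plan.

If $\ell=0$, we skip phases 1 and 2 and put $\omega=0$.

A phase-1 vehicle at the point $U$ is *ready* at time $\nu(U)+m$. All other vehicles are ready when the round ends. Each vehicle starts as soon as it is ready and (1) allows. When a vehicle becomes ready, the sequence up to that vehicle is known. The policy is therefore online.

**Work ahead of a vehicle.** Let $W_i$ be the total size of the vehicles that precede $i$ in its round. In phase 1,
$$W_i\ge r\cdot U-K\delta\,\nu(U)-C\ge\nu(U)-C,$$
provided $K\delta\le\zeta$. The same bound with $U^*$ covers the later phases. Thus, for all vehicles,
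$$\text{ready time of }i\ \le\ W_i+C.\tag{11}$$

We next assign to each vehicle a grid time $T_i\ge a_i$ in its round such that, for a fixed $\zeta'>0$,
$$W_i-a_i\le Z(0,T_i)-\zeta'(T_i-a_i)+C+Cb\,\mathbb I\{T_i\le Cb\}.\tag{12}$$

In phase 1, let $T_i$ be $\nu(U)$ rounded up to the grid. In phase 2, let $T_i=\ell$ and $U=U^*$. If $U$ precedes the first copy of $\Gamma_1$, then $T_i\le Cb$ and $W_i\le A(0,T_i]$, which gives (12).

Otherwise (9) and (10) hold at $U$. Since $T_i\le\ell$, the definition of a run gives $Z(0,T_i)\ge(\mu-K\delta)T_i$. It therefore suffices to show that
$$W_i-a_i\le(1-\zeta)\mu T_i+O(\delta)T_i+C.$$
In phase 1, this follows from (10), because $W_i\le r\cdot U+K\delta T_i$ and $a_i\ge\min_kU_k$. In phase 2,
$$W_i-a_i\le\varphi(a_i)+O(\delta)\ell,\qquad \varphi(a)=\sum_kr_k\max\{U_k,a\}-a.$$
The function $\varphi$ is convex, and $a_i\in[\min_kU_k,\omega]$. Its values at the endpoints are $r\cdot U-\min_kU_k$ and $\mu\omega$. By (10) and (9), both are at most $(1-\zeta)\mu\ell+C$.

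In phase 3, let $T_i$ be the right end of the block, and let $V$ be the point of vehicle $i$ on the capped plan. Capping preserves (9), so $r\cdot V\ge(1+2\zeta)\max_kV_k-C$. Throughout the block, $A_k(T_i-u,T_i]\ge(r_k-\delta)u-C$. Hence
$$W_i\le A(0,T_i]-\sum_kA_k(T_i-V_k,T_i]\le A(0,T_i]-(1+\zeta)(T_i-a_i)+C.$$
This completes the proof of (12).

**Switchover time.** Return to absolute time. Take the last vehicle, up to and including $i$, that starts at its ready time. Let $o$ be the start of its round, and put $T=T_i$ and $n=T-o$.

Cut $(o,T]$ into successive forward runs from $o$, and let $mM^+$ be the total length of those completed by $T$. Define $M^-$ in the same way, with backward runs from $T$. Both are functions of the arrivals in $(o,T]$.

A round or block of length $lm$ incurs switchover time at most $C_0l$, where $C_0$ is independent of $m$ and $b$. We bound the switchover time from the round at $o$ up to vehicle $i$ as follows.

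- The rounds before that of $i$ contribute at most $C_0M^+$.
- In the round of $i$, the blocks up to $T$ other than the leftmost contribute at most $C_0M^-$.
- Phase 2 of that round contributes at most $C$.
- Phase 1 and the leftmost block together contribute at most $h(n)+C$.

For the last item, note that the length of each move in the scaled staircases is at least a fixed fraction of its endpoint. For small $\delta$, all but boundedly many moves therefore contain a vehicle. The actual cost thus exceeds the cost of the plans by at most $C$.

If the indicator in (12) equals 1, then $mM^+\ge n-Cb$. In that case the term $Cb$ is at most $M^+$, unless $n$ is at most a constant multiple of $b$. Combining these bounds with (11) and (12), and enlarging the constants, we get
$$D_i\le Z(o,T)+h(n)+C_0(M^++M^-)-\zeta'(T-a_i)+C+Cb\,\mathbb I\{n\le Cb\}.\tag{13}$$

**The tail.** By (6), a run has length $lm$ with $\tilde{\mathrm P}$-probability at most $2Ke^{-c_\delta lm}$. Given any $z$, we can choose $m$ so large that $\sum_{l\ge1}2Ke^{zl-c_\delta lm}\le1/2$. The strong Markov property and time reversal then give
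$$\tilde{\mathrm E}e^{zM^\pm}\le\sum_{j\ge0}2^{-j}=2.$$
Since $C_0$ is independent of $m$, we may take $z=6\gamma C_0/\epsilon$.

Consider the vehicles arriving in $(j-1,j]$, for an integer $j$, with $T_i=j+d$. Their number is at most the total number $Q$ of arrivals in $(j-1,j]\subset(o,T]$. Put $\Xi_n=C_0(M^++M^-)+C$. By Hölder's inequality, $\|Qe^{2\gamma\Xi_n}\|\le C$.

Leave aside the last term of (13). Apply Lemma 3 with $x=t+\zeta'd$ and sum over $d\ge0$. The expected number of late vehicles per unit interval is at most
$$Ct^\epsilon e^{\gamma h(t)-\gamma t}=C\,t^{\alpha_0+(1+3\gamma)\epsilon}(t/b)^{\alpha_1-\alpha_0}e^{-\gamma t}.\tag{14}$$

For part (ii), take $b=1$. The last term of (13) is then bounded, and (14) gives the result.

For part (i), take $b=t/\log t$. The last term of (13) is present only if $n\le Cb=o(t)$. In that case, $D_i>t$ requires work at least $t/2$ to arrive within time $o(t)$ of $a_i$. By Chernoff's bound, the contribution of this case decays faster than any exponential in $t$. Since $\epsilon$ is arbitrary, parts (i) and (ii) are proved.

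#### 3.2.5 The patience policy

Let $K=2$. We use two properties of the policy.

- **(P1)** Every platoon begins with the oldest vehicle present. This is immediate from (S1) and (S2).
- **(P2)** At each decision, $B\ge X(\tau)$, because the stamp of the youngest waiting vehicle counts all vehicles now waiting.

Let $L(x,y)$ be the time in $[x,y]$ during which no vehicle is in service. Let $\phi_i$ be the first start time of vehicle $i$ or of a younger vehicle. Put
$$Y_i=x_i+L(a_i,\phi_i).$$
We bound $Y_i$ first and then compare it with $D_i$.

For integers $o<T$, let $N\ge0$ be the least number such that $A_k(o,o+u]$ and $A_k(T-u,T]$ are both within $\delta u+N$ of $r_ku$, for all $k$ and all $u\le T-o$.

**Lemma 4.** *For each $\epsilon$ there is $\delta>0$ with the following property. For each $\eta>0$ there is $C$ such that every vehicle $i$, with $T=\lceil a_i\rceil$, has an integer $o\in[0,T)$ satisfying*
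$$Y_i\le Z(o,T)+h(T-o)+\eta N+C.$$

*Proof.* Take $m$ large. Choose $x_*\ge m$ such that $m\le g(x)$ and $g(x)^2\le\delta x$ for all $x\ge x_*$. If $x_i\le x_*$, then $Y_i\le C$ by (P1), and $o=T-1$ works.

Otherwise, let $[o',a_i]$ be the maximal interval ending at $a_i$ on which $X>x_*$. Put $o=\lceil o'\rceil-1$ and $n=T-o$, and measure time from $o$. Then $X(0)\le x_*+1$ and $X(\tau)=X(0)+Z(0,\tau)+L(0,\tau)$. With $\ell=L(0,\phi_i)$, this gives
$$Y_i\le Z(0,n)+\ell+C.$$

Up to a constant, $\ell$ is the cost of the switches decided in $[o',\phi_i]$. Discard the first $O(x_*)$ of them. By (P1), all vehicles present at time 0 have left by the remaining ones. Put $\mathcal E=N+\ell+x_*$. In this proof, $O(\cdot)$ hides only constants of the model.

**Switches before $a_i$.** Consider a switch from $k$ to $l$ at time $\tau$. Let $y$ be the vector of service given in $[0,\tau]$, so that $|y|=\tau-O(\mathcal E)$. Put $\Delta=\delta|y|+\mathcal E$.

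Under (S1), $y_k\ge r_k\tau-O(\Delta)$. Hence $y_l\le q_l(0)|y|+O(\Delta)$.

Under (S2), let the vehicle that triggers the switch have arrival time $a$ and projected delay $d$. It is still waiting, while all older class-$k$ vehicles have left. Thus
$$y_k\ge r_ka-O(\Delta),\qquad y_l\le r_la+O(\Delta),\qquad d\le\tau-a+r_la-y_l+O(\Delta).$$
By (P2), $d>(1-\delta)X(\tau)\ge\mu\tau-O(\Delta)$. Therefore
$$\mu|y|\le y_k+(r_l-1)a+O(\Delta).$$

If $r_l\le1$, substitute $a\ge y_l/r_l-O(\Delta)$ to get $y_l\le(1-\mu)r_l|y|+O(\Delta)$. If $r_l>1$, substitute $a\le y_k/r_k+O(\Delta)$ to get $y_l\le(1-r_k)|y|+O(\Delta)$. In both cases,
$$y_l\le q_l(c_1)|y|+O(\Delta).$$
Moreover, (S2) requires $b<d=O(|y|+\mathcal E)$.

For switches with $|y|\ge\mathcal E/\delta$, we have $\Delta\le2\delta|y|$. The zigzag bound applies with $c=0$ until $|y|$ reaches a fixed fraction of $b$, and with $c=c_1$ afterwards. Since $|y|\le n$, these switches cost at most
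$$(\kappa_0+\epsilon)\log n+(\kappa_1-\kappa_0)\log^+(n/b)+C.$$

Now consider switches with $|y|<\mathcal E/\delta$. A platoon ended by (S2) has size at least $m$. So does a platoon that follows (S1), since more than $x_*$ work is then waiting in its class. Hence there are $O(1+\mathcal E/(\delta m))$ such switches.

**Switches after $a_i$.** Again consider a switch from $k$ to $l$ at time $\tau$. If no class-$k$ vehicle older than $i$ is waiting, at most one more switch precedes $\phi_i$. Discard these final switches. Every other switch is of type (S2), triggered by a vehicle that arrived at some time $a_i-w<a_i$.

Let $v$ be the vector of unfinished work of the vehicles that arrived by $a_i$. Only these vehicles are served before $\phi_i$, so
$$|v|=x_i-(\tau-a_i)+O(\mathcal E).$$
Also $v_l\ge A_l(a_i-w,a_i]\ge r_lw-O(\delta w+\mathcal E)$. For small $\delta$, this implies $w=O(|v|+\mathcal E)$. With $\Delta=\delta|v|+\mathcal E$, the projected delay of the triggering vehicle satisfies
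$$d\le\tau-a_i+w+v_l-r_lw+O(\Delta)=x_i-v_k+(1-r_l)w+O(\Delta).$$

Vehicle $i$ is waiting and $x-g(x)^2$ is increasing, so $d>x_i-g(x_i)^2$. Together with $r_lw\le v_l+O(\Delta)$, this gives
$$v_k\le q_k(0)|v|+O(\delta|v|+\mathcal E'),\qquad \mathcal E'=\mathcal E+g(x_i)^2.$$

Apply the zigzag bound in reversed time to the switches with $|v|\ge\mathcal E'/\delta$. Since $|v|\le x_i=O(n+\mathcal E)$, they cost at most $(\kappa_0+\epsilon/2)\log n+C$.

Between consecutive remaining switches, $|v|$ drops by at least $g(x_i)\ge m$. Their number is thus at most $1+\mathcal E/(\delta m)+g(x_i)/\delta$. Because $g(x)=o(\log x)$, they cost at most $(\epsilon/2)\log n+O(\mathcal E/(\delta m))+C$.

**Total.** Adding the contributions gives
$$\ell\le h(n)-\epsilon\log n+O\Big(\frac{N+\ell}{\delta m}\Big)+C.$$
Since $h(n)=O(\log n)$, a sufficiently large $m$ yields $\ell\le h(n)+\eta N+C$. ∎

By (6) and time reversal, $N$ has an exponential tail under $\tilde{\mathrm P}$, uniformly in $T-o$. For small $\eta$, Lemmas 3 and 4 therefore give, for every integer $T$ and every $x\ge2$,
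$$\mathrm E\,\#\{i:a_i\in(T-1,T],\ Y_i>x\}\le Cx^\epsilon e^{\gamma h(x)-\gamma x}.\tag{15}$$

**From $Y_i$ to the delay.** If no younger vehicle overtakes $i$, then $D_i\le Y_i$. Otherwise, by (P1), all overtakers belong to one platoon, and $i$ belongs to the next. The last overtaker is not the first vehicle of its platoon, so (S2) failed when it was chosen.

Let $B$ be the largest stamp at that decision. Either the platoon was smaller than $g(B)$, or the projected delay of $i$ did not exceed the threshold. Hence
$$D_i\le\max\{Y_i+g(B),\ b,\ B-g(B)^2\}+S_{\max}+s_{\max}.$$
For large $t\ge2b$, a vehicle with $D_i>t$ therefore falls into one of two groups:

1. $Y_i>t-g(2t)-C$.
2. The vehicle is overtaken, $B>t+g(t)^2/2$, and $D_i\le B$.

Since $e^{\gamma g(2t)}=t^{o(1)}$, (15) bounds the first group by $t^{o(1)}$ times (14).

Charge each vehicle of the second group to the vehicle $j$ whose stamp is $B$. Charges occur only when the last vehicle of a platoon is chosen. By (P1), $j$ waits through $O(x_j)$ platoons. By (P2), $O(x_j)$ vehicles are waiting at each charge. Thus $j$ receives $O(x_j^2)$ charges, all from vehicles with $a_i\ge a_j-x_j$.

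Since $x_j\le Y_j$, (15) bounds the expected charge per unit interval by
$$t^Ce^{-\gamma t-\gamma g(t)^2/2}=o(e^{-\gamma t}).$$
A vehicle $j$ arriving after the horizon $H$ matters only if $x_j\ge a_j-H$. By (15), such vehicles receive a total expected charge that is bounded in $H$.

This proves (4) for large $t$, after renaming $\epsilon$. Enlarging $C$ covers the remaining values of $t$. Theorem 1 is proved. ∎

## 4 Implementation

The patience policy stores the class, arrival time, size and stamp of each waiting vehicle, together with the size of the current platoon. One pass through the waiting vehicles in arrival order gives $B$ and all projected delays. The policy uses neither the arrival rates nor the distribution of crossing times.

It also uses no look-ahead. If arrivals are reported $\tau_0$ seconds in advance, the road-side unit can run the policy that far ahead of real time. Each start time then reaches the trajectory planner at least $\tau_0$ seconds before it is due.

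We have not simulated the policy. Theorem 1 concerns large $t$ at fixed demand, and it does not assert optimality for moderate tolerances or for the mean delay.

## 5 Concluding remarks

For mutually conflicting Poisson classes with bounded crossing times, switchovers cost a power of $t$ in the optimal delay tail. We identified this power both when the tolerance is known and when it is not. For two classes, the patience policy attains either optimum, depending only on its floor.

Three questions remain open. First, the factor $t^{o(1)}$ is undetermined, even when the exponents vanish. Second, for $K\ge3$ our policy depends on the demand and on $\epsilon$, and we do not know a rule as simple as the two-class one. Third, intersections where compatible movements cross simultaneously lie outside our model.

## References

[1] X. Cheng, W. Tang, M. Yang and L. Jin, "Vehicle sequencing at signal-free intersections: Analytical performance guarantees based on PDMP formulation," arXiv:2303.11646, 2023.

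[2] R. W. Timmerman and M. A. A. Boon, "Platoon forming algorithms for intelligent street intersections," arXiv:1901.04583, 2019.

[3] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: Large deviations and optimality," *Annals of Applied Probability*, vol. 11, 2001.

[4] O. Boxma and B. Zwart, "Tails in scheduling," *ACM SIGMETRICS Performance Evaluation Review*, vol. 34, 2007.

[5] G. Yu and Z. Scully, "Strongly tail-optimal scheduling in the light-tailed M/G/1," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 8, no. 2, 2024.

[6] D. Miculescu and S. Karaman, "Polling-systems-based autonomous vehicle coordination in traffic intersections with no traffic signals," arXiv:1607.07896, 2016.

[7] P.-C. Hsieh, I-H. Hou and X. Liu, "Delay-optimal scheduling for queueing systems with switching overhead," arXiv:1701.03831, 2017.

[8] Y. Hu, J. Dong and O. Perry, "Asymptotic optimality of the binomial-exhaustive policy for polling systems with large switchover times," arXiv:2005.08840, 2020.

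[9] N. G. Duffield, "Exponents for the tails of distributions in some polling models," *Queueing Systems*, vol. 26, 1997.

[10] S. Divakaran and M. Saks, "An online algorithm for a problem in scheduling with set-ups and release times," *Algorithmica*, vol. 60, 2011.

[11] A. Mäcker, M. Malatyali, F. Meyer auf der Heide and S. Riechers, "Non-clairvoyant scheduling to minimize max flow time on a machine with setup times," arXiv:1709.05896, 2017.

[12] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[13] M. Remerova, S. Foss and B. Zwart, "Random fluid limit of an overloaded polling model," *Advances in Applied Probability*, vol. 46, 2014.
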